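# Optimal Evidence Lower Bounds by Extrapolation of Monte Carlo Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Monte Carlo (MLMC), Russian roulette and jackknife estimators of the model evidence all evaluate the importance weighted bounds $\mathcal L_k$ on a set $\Lambda$ of sample sizes. We ask how much these values reveal about the evidence. We first show that the bias of $\mathcal L_k$ is completely monotone in $k$ for every model, and that this accounts for all universal inequalities between the bounds. This identifies the best lower bound obtainable from any $\Lambda$. We then show that its quality is governed by the *sum* $\Sigma$ of the sample sizes. If the weights have finite variance and $\max\Lambda=o(\Sigma)$, it is asymptotically exactly as tight as $\mathcal L_{\Sigma/2}$, however $\Lambda$ is spaced. In particular, $\mathcal L_1,\dots,\mathcal L_K$ together are worth $\mathcal L_{K^2/4}$. We also obtain the exact constant for heavy-tailed weights, and the asymptotic variance of jackknife evidence estimators of every fixed order.

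## 1 INTRODUCTION

Latent variable models are often trained by maximizing a lower bound on the evidence $\mathcal L$. Importance sampling with $k$ samples gives such a bound $\mathcal L_k$, and these bounds increase to $\mathcal L$ (Burda et al., 2015). Several methods reduce the bias, or the cost of reaching a given bias, by combining different values of $k$. Ishikawa and Goda (2021) use the dyadic sizes $1,2,4,\dots,K$ in an MLMC estimator. They compare it with SUMO (Luo et al., 2020), which uses all sizes up to $K$, and with jackknife variational inference (JVI; Nowozin, 2018), which uses the last few.

Once truncated at $K$, both MLMC and SUMO have expectation $\mathcal L_K$, so their lower levels serve only to save computation. JVI uses the lower levels to extrapolate, but gives up the lower bound property. The comparison suggests a question which, to our knowledge, has not been asked. *What is the best lower bound on the evidence that the levels of such a method imply, and how does it depend on the choice of levels?*

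In this paper, we answer both parts. An integral representation of the bias turns the first into a moment problem. The second becomes an extremal problem for nonnegative exponential sums with arbitrarily spaced exponents, which we solve asymptotically. Appendix A reviews the classical results that we use.

## 2 BACKGROUND

### 2.1 Problem Settings

A *model* consists of a joint density $p(x,z)$, data $x_1,\dots,x_N$ of any finite size, and proposals $q(z;x_n)$. Its normalized weights are
$$W_n=\frac{p(x_n,Z)}{p(x_n)\,q(Z;x_n)},\qquad Z\sim q(\cdot\,;x_n).$$
We assume throughout that $W_n>0$ almost surely, $\mathbb EW_n=1$ and $\mathbb E|\log W_n|<\infty$. The last condition says that the ELBO $\mathcal L_1$ is finite. We measure all objectives per data point:
$$\mathcal L=\frac1N\sum_{n=1}^N\log p(x_n),\qquad \mathcal L_k=\mathcal L+\frac1N\sum_{n=1}^N\mathbb E\log\Big[\frac1k\sum_{i=1}^kW_{n,i}\Big],$$
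where the $W_{n,i}$ are independent copies of $W_n$.

Any such weight laws and any real $\mathcal L$ occur in some model. It suffices to take the law of $W_n$ as the proposal, its size-biased version as the posterior, and a marginal density with the desired values at the data.

We call a model *inexact* if some $W_n$ is nonconstant. We write $W$ for the weight at a uniformly chosen data point, and $\chi^2=\mathbb V[W]$.

### 2.2 Ladders of Sample Sizes

A *ladder* is a finite nonempty set $\Lambda$ of positive integers. We put
$$K=\max\Lambda,\qquad \Sigma=\sum_{k\in\Lambda}k.$$
Nested Monte Carlo (NMC) has the ladder $\{K\}$, MLMC has $\{1,2,4,\dots,K\}$, and truncated SUMO has $\{1,\dots,K\}$.

JVI of order $m$ has the ladder $\{K-m,\dots,K\}$. From $K$ unnormalized weights it forms $\bar{\mathcal L}_k$, the average of the log sample mean over all subsets of size $k$, and returns
$$\sum_{i=0}^m(-1)^i\frac{(K-i)^m}{i!\,(m-i)!}\,\bar{\mathcal L}_{K-i}.\tag{1}$$

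### 2.3 Related Methods

Mattei and Frellsen (2022) extend the monotonicity of $\mathcal L_k$ by means of stochastic orders. Domke and Sheldon (2018) prove $k(\mathcal L-\mathcal L_k)\to\chi^2/2$, assuming a moment of order above two and an inverse moment of the sample mean. Nowozin (2018) gives higher-order expansions. We are not aware of an earlier proof that $\mathcal L_k$ is even concave in $k$.

Several of our ingredients are known. Merhav and Sason (2020) use Laplace transforms to compute expected logarithms of sums. Kadane (1971) relates expected maxima to the Hausdorff moment problem, an idea that we use in Theorem 2. Extrapolation of completely monotone sequences by the transformation of Shanks (1955) is classical (Wynn, 1966). Lemaire and Pagès (2017) reweight MLMC levels to cancel terms of a bias expansion.

The sum of the exponents appears in the Markov inequality of Newman (1976). The closest result to our extremal problem is due to Erdélyi (2008). It determines the order of Newman's constant for increasing exponential sums, up to a factor logarithmic in the number of terms. Our argument has no such loss, and it also yields the asymptotic constant. For consecutive exponents, the problem reduces to endpoint asymptotics of Christoffel functions (see Danka and Totik, 2018). That reduction relies on writing nonnegative polynomials in terms of squares, which is unavailable for general ladders.

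## 3 PROPOSED BOUND

For $c\in\mathbb R^\Lambda$, let
$$P_c(t)=\sum_{k\in\Lambda}c_ke^{-kt}.$$
We call $c$ *admissible* if $P_c(0)=1$ and $P_c\ge0$ on $[0,\infty)$. The coefficients themselves may be negative. The proposed bound and its *residual bias* are
$$\mathcal L^*_\Lambda=\max_{c\text{ admissible}}\ \sum_{k\in\Lambda}c_k\mathcal L_k,\qquad \rho(\Lambda)=\mathcal L-\mathcal L^*_\Lambda .$$
Theorem 1 below provides a positive function $h'$ such that
$$\mathcal L-\sum_kc_k\mathcal L_k=\int_0^\infty P_c(t)h'(t)\,dt\qquad\text{whenever }P_c(0)=1.\tag{2}$$
Hence every admissible $c$ gives a lower bound. The maximum is attained because $c\mapsto\int|P_c|h'$ is a norm.

For example, the identity $27y^4-9y^2+2y=y(3y-1)^2(3y+2)$, with $y=e^{-kt}$, gives
$$\mathcal L_k+\tfrac9{10}(\mathcal L_{2k}-\mathcal L_k)+\tfrac{27}{20}(\mathcal L_{4k}-\mathcal L_{2k})\le\mathcal L.\tag{3}$$
Multiplying the last two MLMC corrections by these constants therefore preserves the lower bound property in every model. When $\chi^2<\infty$, it asymptotically removes 15% of the bias.

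**Remark 1.** For $\Lambda=\{k,k+1,\dots,k+2j\}$ there is a closed form. Put $y=e^{-t}$. By the Markov–Lukács theorem, an admissible $P_c$ equals $y^k[Q(y)^2+y(1-y)R(y)^2]$, with $\deg Q\le j$, $\deg R<j$ and $Q(1)=1$. By (2), it is optimal to take $R=0$. Writing $Q=1+(y-1)\sum_{i<j}s_iy^i$ and maximizing over $s$ gives
$$\mathcal L^*_\Lambda=\mathcal L_k+v^\top A^{-1}v,\qquad v_i=\delta_{k+i},\quad A_{il}=\delta_{k+i+l}-\delta_{k+i+l+1},\tag{4}$$
where $\delta_n=\mathcal L_{n+1}-\mathcal L_n$ and $0\le i,l<j$. The matrix $A$ is positive definite by Theorem 1. Formula (4) is the Shanks transformation.

## 4 THEORETICAL RESULTS

We begin with the representation of the bias. The next two theorems are proved in Appendix B.

**Theorem 1.** *For every inexact model, there is a continuous function $h$ on $[0,\infty)$, with $h(0)=0$ and a positive continuous derivative on $(0,\infty)$, such that $\mathcal L-\mathcal L_k=b(k)$ for all $k\ge1$, where*
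$$b(z)=\int_0^\infty e^{-zt}h'(t)\,dt .$$
*Moreover, as $z\to\infty$:*

1. *$z\,b(z)\to\chi^2/2$, whether or not $\chi^2$ is finite.*
2. *If $\mathbb P(W>w)$ is regularly varying with index $-1-\alpha$, where $0<\alpha<1$, then $b(z)\sim\dfrac{\pi}{\sin\pi\alpha}\,z\,\mathbb P(W>z)$.*

Thus the bias is completely monotone. In particular, it is log-convex and $\mathcal L_k$ is strictly concave. The bias exponent $\alpha$ in the MLMC analysis of Ishikawa and Goda (2021) cannot exceed 1 for an inexact model, and the value 1 is valid exactly when $\chi^2<\infty$.

There are no further constraints on the biases.

**Theorem 2.** *Let $\Lambda$ be a ladder.*

1. *A vector $(b_k)_{k\in\Lambda}$ equals $(\mathcal L-\mathcal L_k)_{k\in\Lambda}$ for some inexact model if and only if $\sum c_kb_k>0$ for every $c\neq0$ with $P_c\ge0$ on $[0,\infty)$.*
2. *The inequality $\sum c_k\mathcal L_k\le\mathcal L$ holds for all models if and only if $c$ is admissible.*
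3. *Given an inexact model, the evidences of the inexact models with the same values $(\mathcal L_k)_{k\in\Lambda}$ form exactly the interval $(\mathcal L^*_\Lambda,\infty)$.*

Consequently, no function of these values, linear or not, improves on $\mathcal L^*_\Lambda$ while remaining a lower bound for all models. No finite upper bound can be deduced from them.

Our main result determines the residual bias. Its proof is in Appendix C.

**Theorem 3.** *Consider an inexact model.*

1. *For every ladder, $\rho(\Lambda)\le136^2\sup_{1\le z\le\Sigma}(z/\Sigma)^2\,b(z)$.*

*Suppose further that $b$ is regularly varying with index $-\alpha$, where $0<\alpha\le1$.*

2. *There are constants $C_1,C_2>0$, independent of the ladder, such that $C_1b(\Sigma)\le\rho(\Lambda)\le C_2b(\Sigma)$.*
3. *Along every sequence of ladders with $K/\Sigma\to0$,*
$$\rho(\Lambda)\sim\Gamma(1+\alpha)\,b(\Sigma/2).$$

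By Theorem 1, the additional assumption holds with $\alpha=1$ whenever $\chi^2<\infty$. In that case part 3 reads $\rho(\Lambda)\sim\chi^2/\Sigma$. Table 1 lists the consequences. The dyadic ladder gains at most a constant factor over its top level, whereas the full ladder gains a factor of order $K$.

**Table 1.** Residual bias as $K\to\infty$, for $0<\chi^2<\infty$.

| Method | Ladder | $\rho(\Lambda)$ |
|---|---|---|
| NMC | $\{K\}$ | $\sim\chi^2/(2K)$ |
| MLMC | $\{1,2,4,\dots,K\}$ | $\Theta(1/K)$ |
| JVI, $m\to\infty$ | $\{K-m,\dots,K\}$ | $\sim\chi^2/[(m+1)(K-m/2)]$ |
| SUMO | $\{1,\dots,K\}$ | $\sim2\chi^2/K^2$ |

These results concern expectations, and signed coefficients might inflate the variance of an estimator. On jackknife ladders of fixed length, there is no inflation to first order. The proof is in Appendix D.

**Theorem 4.** *Fix $m$ and a single data point with $0<\chi^2<\infty$. For each $K>m$, define coefficients by*
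$$\sum_{k=K-m}^Kc_ky^k=y^{K-m}Q_K\big(K(1-y)\big),$$
*where the polynomials $Q_K$ have degree at most $m$, satisfy $Q_K(0)=1$, and converge coefficientwise to $Q$. Then $\hat{\mathcal L}=\sum c_k\bar{\mathcal L}_k$ satisfies*
$$K\,\mathbb V[\hat{\mathcal L}]\to\chi^2,\qquad K(\mathcal L-\mathbb E\hat{\mathcal L})\to\frac{\chi^2}2\int_0^\infty e^{-s}Q(s)\,ds .$$
*The JVI estimator (1) is of this form.*

For fixed order, this supplies the JVI variance left undetermined in Appendix B of Ishikawa and Goda (2021).

**Remark 2.** Take $m=2j$ and $Q_K=\big(\frac1{j+1}\sum_{i=0}^jL_i\big)^2$, where the $L_i$ are the Laguerre polynomials. The coefficients are admissible, and orthonormality gives $\int e^{-s}Q=1/(j+1)$. The expectation of this estimator is a lower bound in every model. Compared with NMC on the same $K$ samples, it has the same asymptotic variance and $j+1$ times less asymptotic bias.

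## 5 EXAMPLE

Let $W$ be standard exponential. Then $h(t)=\log[(e^t-1)/t]$, and Theorem 1 reduces to Binet's formula for $b(k)=\log k-\Gamma'(k)/\Gamma(k)$. The increments are $\delta_k=1/k-\log(1+1/k)$. Evaluating (3) and (4) gives Table 2.

**Table 2.** Bias before and after extrapolation.

| Ladder | Formula | Bias of $\mathcal L_K$ | Bias of the new bound |
|---|---|---|---|
| $\{1,2,3\}$ | (4) | 0.1758 | 0.1337 |
| $\{1,2,4\}$ | (3) | 0.1302 | 0.1118 |
| $\{3,4,5\}$ | (4) | 0.1033 | 0.0875 |
| $\{1,\dots,5\}$ | (4) | 0.1033 | 0.0581 |

Since $b(8)\approx0.0638$, the first five bounds already imply a tighter bound than $\mathcal L_8$.

## 6 CONCLUSIONS

We characterized the possible biases of the importance weighted bounds and found the best evidence lower bound implied by any finite set of them. Its residual bias is governed by the sum of the sample sizes.

We do not claim an improvement on the $O(\varepsilon^{-2})$ sampling cost of MLMC. The variance of the optimal combination on ladders of growing length remains open.

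# Appendix

## A A Review of Classical Results

**(A1) Descartes' rule.** A nonzero real exponential sum with $n$ distinct real exponents has at most $n-1$ real zeros, counted with multiplicity.

**(A2) Principal representations** (Karlin and Studden, 1966, Ch. II). Let $f_0,\dots,f_{2j}$ be continuous on $[0,1]$, and suppose that no nontrivial combination has more than $2j$ zeros there. For any finite measure with a positive density, some positive measure supported on the point $1$ and on $j$ points of $(0,1)$ gives each $f_i$ the same integral.

**(A3) Karamata's theorem** (Bingham et al., 1987, §§1.5, 1.7). For $\alpha>0$, the transform $b$ is regularly varying at infinity with index $-\alpha$ if and only if $h$ is regularly varying at zero with index $\alpha$. In that case $b(z)\sim\Gamma(1+\alpha)h(1/z)$. If also $\alpha<2$, then $\sup_{1\le z\le\Sigma}z^2b(z)\sim\Sigma^2b(\Sigma)$.

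**(A4) An extremal problem** (Holt and Vaaler, 1996; see also Carneiro and Littmann, 2014). Let $\alpha>0$. If $G$ is entire of exponential type at most $2\tau$, nonnegative on $\mathbb R$, and $G(0)=1$, then
$$\frac1{\Gamma(\alpha)}\int_{\mathbb R}G(v)|v|^{2\alpha-1}dv\ge\Gamma(1+\alpha)(2/\tau)^{2\alpha}.$$
Equality holds for the even function $G_\tau(v)=[\Gamma(1+\alpha)(\tau v/2)^{-\alpha}J_\alpha(\tau v)]^2$, which is bounded on $\mathbb R$. Here $J_\alpha$ is the Bessel function.

**(A5) Paley–Wiener theorem** (Stein and Weiss, 1971, Ch. III). Suppose that $G$ is even and entire of exponential type at most $\tau$, and that $v\mapsto G(|v|)$ is bounded and integrable on $\mathbb R^d$. Then its Fourier transform, taken with kernel $e^{-iv\cdot\omega}$, vanishes for $|\omega|>\tau$.

## B Proofs of Theorems 1 and 2

*Proof of Theorem 1.* First consider one data point with nonconstant weight $W$. Put $\phi(u)=\mathbb Ee^{-uW}$ and $\psi=-\log\phi$. Then $\psi$ is an increasing, strictly concave bijection of $[0,\infty)$ with $\psi'(0)=1$. Define
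$$h(t)=\log\frac{\psi^{-1}(t)}t,\qquad h(0)=0 .$$
Let $W'$ be an independent copy of $W$, and let $g(v)=\frac12\mathbb E[(W-W')^2e^{-v(W+W')}]$. This function is positive and decreasing, and $-\psi''=g/\phi^2$. With $u=\psi^{-1}(t)$, we have
$$h'(t)=\frac{d(u)}{t\,u\,\psi'(u)}>0,\qquad d(u)=\psi(u)-u\psi'(u)=\int_0^u\frac{v\,g(v)}{\phi(v)^2}\,dv.\tag{5}$$

Let $S_k$ be the sum of $k$ independent weights, and let $Y$ be an independent standard exponential variable. Since $\mathbb P(Y/S_k>u)=e^{-k\psi(u)}$, the variable $Y/S_k$ has the law of $\psi^{-1}(Y/k)$. Taking expected logarithms, which are finite, gives
$$-\mathbb E\log(S_k/k)=\mathbb E\,h(Y/k)=\int_0^\infty e^{-kt}h'(t)\,dt.$$
For general $N$ we average the functions $h_n$, taking $h_n=0$ for constant weights.

By (5) and monotone convergence, $h'(0+)=\chi^2/2$. This proves part 1.

For part 2, let $r_n(u)=\phi_n(u)-1+u$, so that $\psi_n(u)=u-r_n(u)+O(u^2)$. The function $r_n$ increases, $r_n(u)/u^2$ decreases, and $\psi_n^{-1}(t)\sim t$. Hence $r_n(\psi_n^{-1}(t))\sim r_n(t)$, and
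$$h_n(t)=(1+o(1))\,r_n(t)/t+O(t)\qquad(t\to0).$$
The average of $r_n(t)/t$ over $n$ is
$$\int_0^\infty(1-e^{-tw})\,\mathbb P(W>w)\,dw\sim\frac{\Gamma(1-\alpha)}\alpha\cdot\frac{\mathbb P(W>1/t)}t .$$
Now apply (A3) and $\Gamma(\alpha)\Gamma(1-\alpha)=\pi/\sin\pi\alpha$. ∎

We also record that, for a model-dependent constant $C$,
$$h'(t)\ge C^{-1}h'(t_0)\min\{1,(t_0/t)^2\}\qquad(t>0,\ 0<t_0\le1).\tag{6}$$
It suffices to check this for one data point. For $t\le1$, formula (5) gives
$$h'(t)\asymp d(u)/t^2\asymp\int_0^1s\,g(su)\,ds.$$
The last expression decreases in $t$, which settles the case $t\le t_0$. For $t\ge t_0$, the inequality $u\psi'(u)\le t$ gives $t^2h'(t)\ge d(u)\ge d(\psi^{-1}(t_0))\asymp t_0^2h'(t_0)$.

*Proof of Theorem 2.* Necessity in part 1 follows from Theorem 1.

For sufficiency, let $\mathcal C$ be the convex cone generated by the vectors $\gamma(y)=(y^k)_{k\in\Lambda}$, $0<y<1$. By (A1), any $|\Lambda|$ distinct such vectors are linearly independent. By separation, the stated condition says that $\mathbf b=(b_k)$ is an interior point of $\mathcal C$. We may therefore subtract a small multiple of a sum of $|\Lambda|$ generators and remain in $\mathcal C$. This gives
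$$\mathbf b=\sum_{i=1}^Ia_i^0\gamma(y_i),\qquad a_i^0>0,\quad y_1<\dots<y_I,$$
where the $\gamma(y_i)$ span $\mathbb R^\Lambda$.

For $a\in(0,\infty)^I$, let $V=\sum_ia_i\mathbf 1\{U\le y_i\}$, with $U$ uniform on $(0,1)$. The minimum of $k$ independent copies of $V$ has mean $\sum_ia_iy_i^k$. Take $W_1\propto e^{-NV}$ and $W_2=\dots=W_N=1$. Then
$$\log(1-y_I)\le\log\mathbb Ee^{-NV}\le0,\qquad -\log k\le\log\Big[\frac1k\sum_{l\le k}e^{-NV_l}\Big]+N\min_{l\le k}V_l\le0 .$$
The bias vector is thus $\sum a_i\gamma(y_i)+e_N(a)$, where $e_N$ is continuous and uniformly $O(1/N)$.

Let $H$ be a linear right inverse of $a\mapsto\sum a_i\gamma(y_i)$. For large $N$, the map $a\mapsto a^0-He_N(a)$ sends a small closed ball about $a^0$ into itself. At a Brouwer fixed point, the bias vector is exactly $\mathbf b$.

In part 2, sufficiency follows from (2), and is trivial for exact models. Conversely, exact models with arbitrary $\mathcal L$ force $\sum c_k=1$. Part 1 then gives $c\cdot\mathbf b\ge0$ on the interior of $\mathcal C$, and hence on $\mathcal C$. So $P_c\ge0$.

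For part 3, the evidence $\mathcal L-s$ is compatible with the given values exactly when $(b(k)-s)_{k\in\Lambda}$ satisfies part 1. This requires $\int P_ch'>sP_c(0)$ for all nonzero $P_c\ge0$. The requirement is automatic when $P_c(0)=0$. After normalizing the remaining $P_c$, it becomes $s<\rho(\Lambda)$. ∎

## C Proof of Theorem 3

We write $\hat\mu(z)=\int e^{-zt}\mu(dt)$ and $B=\sup_{1\le z\le\Sigma}z^2b(z)$. For the upper bounds, we construct a measure $\mu$ whose atom at zero is at least $\rho(\Lambda)$ and whose transform agrees with $b$ on most of the ladder. The many zeros of $\hat\mu-b$ then force that atom to be small.

### C.1 Two Lemmas

**Lemma 1.** *Let $\Lambda'$ be a ladder with least element $k_0$. There is a finitely supported positive measure $\mu$ on $[0,\infty)$ such that $\mu\{0\}\ge\rho(\Lambda')$, $\hat\mu=b$ on $\Lambda'\setminus\{k_0\}$, and $\hat\mu\le b$ on $[1,k_0]$.*

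*Proof.* Let $\Lambda''$ be whichever of $\Lambda'$ and $\Lambda'\setminus\{k_0\}$ has odd size $2j+1$, and let $k_1=\min\Lambda''$. Apply (A2) to the functions $y^{k-k_1}$, $k\in\Lambda''$, and to the image of $e^{-k_1t}h'(t)\,dt$ under $y=e^{-t}$. Its hypothesis holds by (A1). Dividing the resulting masses by $y^{k_1}$ gives a measure $\mu$ on $\{0,t_1,\dots,t_j\}$ with $\hat\mu=b$ on $\Lambda''$.

Some nonzero sum $P$ with exponents in $\Lambda''$ has double zeros at $t_1,\dots,t_j$. By (A1) it has no other zeros, so it is admissible after scaling. Thus $\rho(\Lambda')\le\int Ph'=\int P\,d\mu=\mu\{0\}$.

Now let $1\le z<k_1$. By (A1), we can choose a sum $Q$ with exponents in $\Lambda''$ such that $e^{-zt}-Q(t)$ vanishes at $0$ and doubly at each $t_i$. This difference has no further zeros and is positive for large $t$. It is therefore nonnegative on $[0,\infty)$. Hence $b(z)\ge\int Qh'=\int Q\,d\mu=\hat\mu(z)$. ∎

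The next lemma restricts a function to a disc tangent to the boundary, a device familiar from the study of zero sets (cf. Shapiro and Shields, 1962).

**Lemma 2.** *Let $D$ be holomorphic for $\operatorname{Re}z>0$, with $|D(z)|\le A(\operatorname{Re}z)^{-2}$ when $\operatorname{Re}z\le R$. Suppose that $D$ vanishes at finitely many distinct points $\kappa_i\in(0,R)$. Then, for $\operatorname{Re}\zeta>1/R$,*
$$|D(1/\zeta)|\le AR^2|\zeta|^4\prod_i\left|\frac{1-\kappa_i\zeta}{1+\kappa_i(\zeta-2/R)}\right|.$$

*Proof.* On this half-plane, $1/(R|\zeta|^2)<\operatorname{Re}(1/\zeta)<R$. So $\zeta^{-4}D(1/\zeta)$ is bounded by $AR^2$. The displayed product is the modulus of the Blaschke product of the half-plane with zeros $1/\kappa_i$. Dividing by that Blaschke product preserves the bound. ∎

### C.2 Proof of Part 1

Fix $0<\epsilon\le1/2$, put $R=\epsilon\Sigma/17$, and suppose that $K\le R$. Define
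$$S(r)=\sum_{k\in\Lambda,\ k\le r}k,\qquad k_0=\sup\{r\in(0,R]:S(r)\le17r\}.$$
The step function $S$ is right-continuous and vanishes below $1$, and $S(R)>17R$. It follows that $S(k_0-)\le17k_0<S(k_0)$. Hence
$$k_0\in\Lambda,\qquad S(k_0)\le18k_0,\qquad S(r)>17r\quad(k_0\le r\le R).\tag{7}$$

Take $\mu$ from Lemma 1 for $\Lambda'=\{k\in\Lambda:k\ge k_0\}$. Then $\mu\{0\}\ge\rho(\Lambda')\ge\rho(\Lambda)$. With $a=\max\{1,\epsilon k_0\}$, we claim that
$$M:=\sup_{0<r\le R}r^2\hat\mu(a+r)\le4B/\epsilon^2.\tag{8}$$

Clearly $M$ is finite. Put $D(z)=\hat\mu(a+z)-b(a+z)$. Since $\hat\mu$ decreases and $a+2R\le\Sigma$, we have
$$|D(z)|\le(4M+B)(\operatorname{Re}z)^{-2}\qquad(0<\operatorname{Re}z\le2R).$$

If $r\le2k_0$, Lemma 1 gives
$$r^2\hat\mu(a+r)\le4k_0^2\,b(a)\le4B/\epsilon^2.$$

If $2k_0<r\le R$, use the zeros $\kappa=k-a$ of $D$, for $k\in\Lambda\cap(k_0,r]$. Each is at least $k/2$, so by (7) their sum is at least $(17r-18k_0)/2\ge4r$. Apply Lemma 2 with $2r$ in place of $R$ and with $\zeta=1/r$:
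$$r^2|D(r)|\le4(4M+B)\prod_\kappa(1-\kappa/r)\le4e^{-4}(4M+B)\le\frac M2+\frac B8 .$$
The two cases give $M\le\max\{4B/\epsilon^2,\ M/2+9B/8\}$, which proves (8).

Now take $\epsilon=1/2$, so that $R=\Sigma/34$. If $K\le R$, then $\rho(\Lambda)\le\hat\mu(a+R)\le16B/R^2$. If $K>R$, then $\rho(\Lambda)\le b(K)\le B/R^2$. This proves part 1. By (A3), it also proves the upper bound in part 2.

### C.3 Lower Bounds in Parts 2 and 3

Let $c$ be optimal, and rescale by setting
$$\lambda_k=\frac k\Sigma,\qquad P(t)=\sum_kc_ke^{-\lambda_kt},\qquad w(t)=\frac{h'(t/\Sigma)}{\Sigma\,b(\Sigma)}.$$
Then $\sum\lambda_k=1$ and $\rho(\Lambda)/b(\Sigma)=\int Pw$. Below, $C$ denotes constants independent of the ladder.

By (A3), $h(1/\Sigma)-h(1/(2\Sigma))\ge C^{-1}b(\Sigma)$. The mean value theorem and (6) then give $w(t)\ge C^{-1}(1+t)^{-2}$. Therefore
$$I:=\int_0^\infty\frac{P(t)}{(1+t)^2}\,dt\le C\,\frac{\rho(\Lambda)}{b(\Sigma)}.\tag{9}$$

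Consider the rational function
$$f(\zeta)=\sum_k\frac{c_k}{1+\lambda_k\zeta}.$$
For $\operatorname{Re}\zeta\ge1$, we have $f(\zeta)=\zeta^{-1}\int_0^\infty P(t)e^{-t/\zeta}dt$ and $|e^{-t/\zeta}|\le e^{-t/|\zeta|^2}\le4|\zeta|^4(1+t)^{-2}$. So
$$|f(\zeta)|\le4I|\zeta|^3\qquad(\operatorname{Re}\zeta\ge1).\tag{10}$$

The function
$$\frac{f(\zeta)}{(2-\zeta)^{3}}\prod_k\frac{1+\lambda_k\zeta}{1+\lambda_k(2-\zeta)}$$
has no poles in $\operatorname{Re}\zeta\le1$ and vanishes at infinity. On the boundary line $2-\zeta=\bar\zeta$, so its modulus there is at most $4I$. The maximum principle gives
$$|f(\zeta)|\le4I|2-\zeta|^3\prod_k\left|\frac{1+\lambda_k(2-\zeta)}{1+\lambda_k\zeta}\right|\qquad(\operatorname{Re}\zeta\le1).\tag{11}$$
At $\zeta=0$, this yields $1\le32e^2I$. Together with (9), this completes part 2.

For part 3 we use normal families, in the manner of Lubinsky (2008). Suppose that $K/\Sigma\to0$, and pass to a subsequence attaining the lower limit of $\rho(\Lambda)/b(\Sigma)$. By (9) and part 2, $I$ is bounded. Comparing power series shows that, for complex $t$ and $0<r<\Sigma/K$,
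$$P(t)=\frac1{2\pi i}\oint_{|\zeta|=r}f(\zeta)\,e^{t/\zeta}\,\frac{d\zeta}\zeta .$$
The product in (11) converges locally uniformly to $e^{2-2\operatorname{Re}\zeta}$. By (10), (11) and Montel's theorem, a further subsequence of $P$ converges locally uniformly to an entire function $F$ satisfying
$$|F(t)|\le C(2+r)^3e^{2r+|t|/r}\qquad\text{for every }r>0 .$$
Choosing $r=\sqrt{|t|/2}$ shows that $G(v)=F(v^2)$ has type at most $2\sqrt2$. Also $G\ge0$ on $\mathbb R$, and $G(0)=1$.

Put $\nu_\alpha(dt)=t^{\alpha-1}dt/\Gamma(\alpha)$. By (A3), $\int_0^tw\to\nu_\alpha[0,t]$ for every $t$. Since $P\ge0$, we may pass to the limit on bounded intervals and then enlarge them. Applying (A4) with $\tau=\sqrt2$ gives
$$\liminf\frac{\rho(\Lambda)}{b(\Sigma)}\ge\int F\,d\nu_\alpha=\frac1{\Gamma(\alpha)}\int_{\mathbb R}G(v)|v|^{2\alpha-1}dv\ge2^\alpha\Gamma(1+\alpha).\tag{12}$$

### C.4 Upper Bound in Part 3

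Fix $0<\epsilon\le1/2$, and pass to a subsequence attaining the upper limit of $\rho(\Lambda)/b(\Sigma)$. Constants may now depend on $\epsilon$. Since $K/\Sigma\to0$, the construction of Section C.2 eventually applies.

*Step 1: a limiting measure.* Let $\mu_\Lambda$ and $\nu_\Lambda$ be the images under $t\mapsto\Sigma t$ of
$$\frac{e^{-at}\mu(dt)}{b(\Sigma)}\qquad\text{and}\qquad\frac{e^{-at}h'(t)\,dt}{b(\Sigma)}.$$
By (8) and (A3), both transforms are at most $Cz^{-2}$ for $0<z\le R_0:=\epsilon/17$. Since $a/\Sigma\to0$, we have $\hat\nu_\Lambda(z)\to z^{-\alpha}=\hat\nu_\alpha(z)$ for $z>0$.

By Helly's theorem, along a further subsequence, $\mu_\Lambda\to\mu_\infty$ and $\nu_\Lambda\to\nu_\alpha$ vaguely on $[0,\infty)$. The uniform bounds imply convergence of the transforms throughout $\operatorname{Re}z>0$. Since $\{0\}$ is compact,
$$\limsup\rho(\Lambda)/b(\Sigma)\le\mu_\infty\{0\}.\tag{13}$$

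The function $\hat\mu_\Lambda-\hat\nu_\Lambda$ vanishes at $\kappa=(k-a)/\Sigma$ for $k\in\Lambda$, $k>k_0$. These points tend to zero uniformly. By (7), $a\le1+\epsilon k$ and $|\Lambda|\le K$, their sum is at least $1-\epsilon-19K/\Sigma$. For fixed $\zeta$, each factor in Lemma 2 has logarithm $-2\kappa(\operatorname{Re}\zeta-1/R_0)+O(\kappa^2)$. Hence $\sigma=\mu_\infty-\nu_\alpha$ satisfies
$$|\hat\sigma(1/\zeta)|\le C|\zeta|^4e^{-T\operatorname{Re}\zeta}\qquad(\operatorname{Re}\zeta>1/R_0),\qquad T:=2(1-\epsilon).\tag{14}$$

*Step 2: functions annihilated by $\sigma$.* For $s>0$, $t\ge0$ and any $\xi>1/R_0$, termwise Laplace inversion gives
$$\Phi(s,t):=\sum_{l\ge0}\frac{(-t)^ls^{l+5}}{l!\,(l+5)!}=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\xi}e^{s\zeta-t/\zeta}\,\zeta^{-6}\,d\zeta .$$
On this line, $\int|e^{-t/\zeta}|\,|\sigma|(dt)\le C|\zeta|^4$. So Fubini's theorem applies, and $\int|\Phi(s,t)|\,|\sigma|(dt)$ is bounded for $0<s\le T$. By (14),
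$$\Big|\int\Phi(s,t)\,\sigma(dt)\Big|\le Ce^{(s-T)\xi}/\xi .$$
Letting $\xi\to\infty$ shows that this integral is zero for $0<s\le T$.

*Step 3: a test function.* Take $0<\tau<\sqrt T$ and $\eta=(\sqrt T-\tau)/7$. Define $F$ by
$$F(v^2)=G_\tau(v)\Big(\frac{\sin\eta v}{\eta v}\Big)^{14}.$$
The right side has type at most $2\sqrt T$ and is $O(|v|^{-14})$ on $\mathbb R$. By (A5), the function $F(|v|^2)$ on $\mathbb R^{12}$ has a bounded radial Fourier transform supported in $|\omega|\le2\sqrt T$.

In $\mathbb R^{12}$, the average of $e^{iv\cdot\omega}$ over the sphere $|\omega|=2\sqrt s$ is $120\,s^{-5}\Phi(s,|v|^2)$. The radial volume element is proportional to $s^5ds$. Fourier inversion therefore gives
$$F(t)=\int_0^T\beta(s)\,\Phi(s,t)\,ds$$
for a bounded function $\beta$. By Step 2, $\int F\,d\sigma=0$. Since $F\ge0$ on $[0,\infty)$ and $F(0)=1$, the equality case of (A4) yields
$$\mu_\infty\{0\}\le\int F\,d\mu_\infty=\int F\,d\nu_\alpha\le\Gamma(1+\alpha)(2/\tau)^{2\alpha}.$$

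Insert this in (13), let $\tau\uparrow\sqrt T$, and then let $\epsilon\downarrow0$. The resulting upper limit matches (12). Since $b(\Sigma/2)\sim2^\alpha b(\Sigma)$, part 3 follows. ∎

## D Proof of Theorem 4

Write $\Pi(y)=\sum c_ky^k$. For the bias, substitute $t=s/K$ in (2). We have $|\Pi(e^{-s/K})|\le C(1+s)^me^{-s/2}$ for $K\ge2m$, and $h'(0+)=\chi^2/2$. Dominated convergence handles $t\le1$. The rest is exponentially small because $b(1)<\infty$.

For the variance, we use the orthogonal decomposition of Hoeffding (1948). For $u>0$, put
$$y=\phi(u),\qquad \xi_i=e^{-uW_i}-y,\qquad \sigma^2=\mathbb E\xi_i^2\le\chi^2u^2,$$
where $W_1,\dots,W_K$ now denote the sampled normalized weights. Let $U_j$ be the average of $\prod_{i\in A}\xi_i$ over subsets $A$ of size $j$. The $U_j$ are orthogonal, and $\mathbb EU_j^2=\sigma^{2j}/\binom Kj$.

The average of $\prod_{i\in A}e^{-uW_i}$ over subsets of size $k$ is $\sum_j\binom kjy^{k-j}U_j$. The formula $\log x=\int_0^\infty(e^{-u}-e^{-ux})\,du/u$ thus gives
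$$\hat{\mathcal L}-\mathbb E\hat{\mathcal L}=-\int_0^\infty\sum_{j=1}^K\frac{\Pi^{(j)}(y)}{j!}\,U_j\,\frac{du}u.\tag{15}$$

For $i\le\min\{m,j\}$ and $K\ge2m$, we have $\binom{K-m}{j-i}K^i\le\binom{K-i}{j-i}K^i\le Cj^m\binom Kj$. Leibniz's rule gives
$$\frac{|\Pi^{(j)}(y)|}{j!}\le C\,[1+K(1-y)]^m\,j^m\binom Kj\,y^{K-m-j}.\tag{16}$$
Now use $j^{2m}\le C2^j$ and $\binom Kj\le K^2\binom{K-2}{j-2}$. The terms with $j\ge2$ in the sum in (15) then have total $L^2$ norm at most
$$CK\sigma^2\,[1+K(1-y)]^m\,y^{-m}\,\theta^{(K-2)/2},\qquad\theta=y^2+2\sigma^2 .$$

Choose $\delta>0$ so that $\theta\le e^{-u}$ on $(0,\delta]$. Since $1-y\le u$, this range contributes $O(1/K)$ after integration against $du/u$.

For $u>\delta$, the inequality $\phi(2u)\le y$ gives $\theta\le y(2-y)$. So $\theta$ is bounded away from $1$ and is at most $2y$. Also $\int_\delta^\infty\phi(u)\,du/u<\infty$, because $\mathbb E|\log W|<\infty$. This range therefore contributes an exponentially small amount. By Minkowski's inequality, the terms with $j\ge2$ are $O(1/K)$ in $L^2$.

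The term with $j=1$ is $K^{-1}\sum_ig_K(W_i)$, where
$$g_K(W)=\int_0^\infty\Pi'(\phi(u))\,\frac{\phi(u)-e^{-uW}}u\,du .$$
The fraction has $L^2$ norm at most $\min\{\chi,1/u\}$, and tends to $W-1$ in $L^2$ as $u\to0$. By (16), $\int_0^\delta|\Pi'(\phi(u))|\,du$ is bounded. Moreover, $\int_{\delta'}^\infty|\Pi'(\phi(u))|\,du/u\to0$ for every $\delta'>0$. Finally,
$$\int_0^\delta\Pi'(\phi(u))\,|\phi'(u)|\,du=1-\Pi(\phi(\delta))\to1,\qquad|\phi'(0+)|=1.$$
Hence $g_K(W)\to W-1$ in $L^2$, which proves $K\,\mathbb V[\hat{\mathcal L}]\to\chi^2$.

For the coefficients in (1), $\Pi(y)=\frac1{m!}\big(y\frac d{dy}\big)^m\big[y^{K-m}(y-1)^m\big]$. With $s=K(1-y)$, this has the required form, with
$$Q_K(s)=\frac1{m!}\Big[1-\frac mK-\Big(1-\frac sK\Big)\frac d{ds}\Big]^m(-s)^m .$$
These polynomials have degree at most $m$, converge coefficientwise, and satisfy $Q_K(0)=1$. ∎
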